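# Scan Tests for Forecast Instability under a Continuous Record: Optimal Size Bounds and the Exact Range of the Gumbel Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini (2018) derived extreme value limits for maxima of differences between adjacent block averages of forecast losses. His theory requires polynomially long blocks, a smooth loss and a root-$T$ consistent estimator. We prove a finite-sample theorem for every test that moves a Borel rejection region along the forecast errors. Under stochastic volatility, leverage, drift and estimation error, the rejection probability stays within an explicit distance of its range under i.i.d. Gaussian errors. The order of this distance is optimal. As a consequence, the Gumbel limits hold for non-smooth losses, for slowly converging estimators, and for block lengths $n$ with $n/(\log T)^3\to\infty$. For the non-overlapping statistic under quadratic loss and Lipschitz volatility, we show that our conditions on $n$ are necessary and find the limit law when they fail. With simulated critical values no lower bound on the block length is needed.

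## 1 Introduction

Predictors that work well in one period often fail in the next [cf. Stock and Watson (2003)]. Giacomini and Rossi (2009) test for such breakdowns by comparing average in-sample and out-of-sample losses. To detect short episodes, Casini (2018) instead compares adjacent blocks of $n$ losses and takes the maximum over the sample. His main results, Theorems 3.1–3.2, give Gumbel limits as the sampling interval $h\asymp1/T$ shrinks. They assume Lipschitz volatility, a twice continuously differentiable loss, a root-$T$ consistent estimator and, for some $\epsilon>0$,

$$T^{\epsilon}/n+n^{3/2}h\sqrt{\log T}\to0. \tag{1.1}$$

This paper replaces the analysis of particular statistics by one comparison theorem. Consider any test that rejects when some window of $w$ consecutive forecast errors falls in a given Borel set. Let $\delta$ bound the relative variation of volatility over a window, the drift and the estimation error. Theorem 3.1 shows that the null rejection probability lies between the smallest and the largest rejection probability under i.i.d. centered Gaussian errors, up to a constant times

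$$\delta\big(\sqrt{w\ell}+\ell\big)+w/T,\qquad \ell=\log(T/w).$$

The constant does not depend on the test. Theorem 3.2 gives a matching lower bound. The table lists the consequences for the statistics of Casini (2018).

| | Casini (2018) | This paper |
|---|---|---|
| Shortest blocks, Gumbel limit | $n\ge T^\epsilon$ | $n/(\log T)^3\to\infty$, which is sharp |
| Shortest blocks, simulated critical values | not covered | all $n\ge1$ at once |
| Loss | twice differentiable | Borel, with a growth or moment bound |
| Estimator, even loss | rate $T^{-1/2}$ | rate $T^{-1/6}$ up to logarithms, slower for short blocks |
| Estimator, fixed scheme and quadratic loss | rate $T^{-1/2}$ | arbitrary, if the predictor covariance is smooth |
| Finite-sample error bound | none | of optimal order |

The statistics go back to Wu and Zhao (2007). Bibinger, Jirak and Vetter (2017, Theorem 3.2) proved the Gumbel limits for realized variances under the Hölder version of (1.1). Later work treats microstructure noise [Bibinger and Madensoy (2019)], evolutionary spectra [Casini and Perron (2024)] and multiscale trend filters [Wu and Zhou (2024)], with windows that grow polynomially. Brutsche and Riepl (2026) calibrate a multiscale test exactly, but their null hypothesis is constant volatility.

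The closest approximation results are the couplings of Jacod, Li and Liao (2021), Bollerslev, Li and Liao (2021), who allow blocks of fixed length, and Li (2024). They concern particular families of local estimators. Bugni, Li and Li (2023) treat permutation and rank tests at one known date, assuming a coupling of accuracy $o_{\mathbb P}(n^{-2})$. Our theorem covers arbitrary rejection regions and all dates, and for $n\ge\log T$ it needs only $\delta=o((n\log T)^{-1/2})$.

The proof compares the probabilities of rare local events in relative terms. Freezing volatility by a change of measure is in the spirit of Mykland and Zhang (2009). The device that turns a stochastic integral into a drift was used by Eldan, Mikulincer and Zhai (2020). We also use the composition of Rényi-type bounds [cf. Mironov (2017)], declumping as in Poisson approximation [cf. Arratia, Goldstein and Gordon (1989)], and the induction behind the local lemma of Erdős and Lovász (1975).

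Section 2 sets out the model and the tests. Section 3 contains the distribution theory, Section 4 two extensions and Section 5 concluding remarks. All proofs are in the Supplemental Material.

## 2 The Statistical Environment

We write $|\cdot|$ for the Euclidean and operator norms and $\preceq$ for the order on symmetric matrices. The symbol $\Rightarrow$ denotes weak convergence as $T\to\infty$, $Z$ is standard normal, and $\bar\Phi(y)=\mathbb P(Z>y)$.

### 2.1 The Forecasting Problem and the Continuous-Time Model

We normalize the out-of-sample period to $[0,1]$. It contains $T$ forecasts, and $h=1/T$. On a filtered space satisfying the usual conditions, the rescaled forecast errors are the $\mathbb R^p$-valued variables

$$\varepsilon_k=d_k+h^{-1/2}\int_{(k-1)h}^{kh}\big(\mu_t\,dt+\Sigma_t^{1/2}dW_t\big),\qquad k=1,\dots,T. \tag{2.1}$$

Here $W$ is an $(\mathscr F_t)$-Wiener process, $\mu$ is progressively measurable, and $\Sigma$ is adapted, continuous and positive definite. The estimation error $d_k$ is $\mathscr F_{(k-1)h}$-measurable. These objects may depend on $T$, and on the past of $W$ in any way. For $p=1$ we write $\Sigma_t=\sigma_t^2$.

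### 2.2 The Hypotheses of Interest

Fix $\kappa\in(0,1]$ and a function $\omega:(0,1]\to(0,\infty)$ such that $\omega(x)/x^\kappa$ is nondecreasing and $\omega(x)/x$ is nonincreasing. Examples are $Kx^\kappa$ and $K\sqrt{x(2+\log(1/x))}$. The second covers continuous Itô semimartingale volatility. Let $\mathcal S$ be a relatively closed set of positive definite matrices, and let $a,d\ge0$.

**Definition 2.1.** The null hypothesis $H_0(\omega,a,d)$ holds if, almost surely and for all $s<t$ and $k$,

$$\Sigma_t\in\mathcal S,\qquad (1-\omega(t-s))\Sigma_s\preceq\Sigma_t\preceq(1+\omega(t-s))\Sigma_s, \tag{2.2}$$

$$h^{1/2}|\Sigma_t^{-1/2}\mu_t|\le a,\qquad |\Sigma_{(k-1)h}^{-1/2}d_k|\le d. \tag{2.3}$$

In the limit theorems, $\omega$, $a$ and $d$ may be multiplied by a random $O_{\mathbb P}(1)$ factor; see Section S.A.2.

**Example.** Write $\Delta_kX=X_{kh}-X_{(k-1)h}$. The model of Casini (2018) is

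$$\Delta_kY=\beta^{*\prime}\Delta_{k-\tau}X+\mu_{e,kh}h^{1-\vartheta}+\Delta_ke,$$

and the forecast is $\hat\beta_{k-\tau}'\Delta_{k-\tau}X$. The errors have the form (2.1) with $p=1$, $\omega(x)=Kx$, $a=O(h^{1/2-\vartheta})$ and $d_k=h^{-1/2}(\beta^*-\hat\beta_{k-\tau})'\Delta_{k-\tau}X$. Since $\max_k|\Delta_kX|=O_{\mathbb P}(\sqrt{h\log T})$, an estimator with uniform rate $\varrho_T$ gives $d=\varrho_T\sqrt{\log T}$.

### 2.3 The Test Statistics

**Definition 2.2.** A *scan test* consists of a window length $w\le T$, a step $g\in\{1,\dots,w\}$ and a Borel set $A\subset(\mathbb R^p)^w$. It rejects if $(\varepsilon_{ig+1},\dots,\varepsilon_{ig+w})\in A$ for some $i\ge0$ with $ig+w\le T$. We denote by $\Pi(\Sigma)$ its rejection probability when the errors are i.i.d. $\mathscr N(0,\Sigma)$.

The test is *sign invariant* if $A$ is unchanged when any one of its $w$ arguments changes sign. For $p=1$ it is *scale invariant* if $sA=A$ for all $s>0$. In that case $\Pi$ is constant.

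Now let $p=1$, let $L$ be a loss function, and put $m=\lfloor T/n\rfloor$. Define

$$B_i=\frac1n\sum_{k=i+1}^{i+n}L(\varepsilon_k),\qquad D_i=\frac1n\sum_{k=i+1}^{i+n}\big(L(\varepsilon_k)-B_i\big)^2,$$

$$\mathrm B_{\max}=\max_{i=n,2n,\dots,(m-1)n}\frac{|B_i-B_{i-n}|}{B_i},\qquad \mathrm G_{\max}=\max_{i=n,2n,\dots,(m-1)n}\frac{|B_i-B_{i-n}|}{\sqrt{D_i}}.$$

The overlapping versions $\mathrm{MB}_{\max}$ and $\mathrm{MG}_{\max}$ maximize over all $n\le i\le T-n$. The statistics $\mathrm B_{\max}$ and $\mathrm{MB}_{\max}$ are used with $L(x)=x^2$. A ratio with zero denominator is set to $+\infty$. Comparing any of the four with a threshold is a scan test with $w=2n$ and $g\in\{n,1\}$. It is sign invariant if $L$ is even.

## 3 Continuous Record Distribution Theory for the Test Statistics

### 3.1 Finite-Sample Bounds under the Null Hypothesis

**Theorem 3.1.** *There is a constant $C$, depending only on $p$ and $\kappa$, such that for every $T$, every scan test and every model in $H_0(\omega,a,d)$,*

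$$\inf_{\Sigma\in\mathcal S}\Pi(\Sigma)-CR\ \le\ \mathbb P(\text{reject})\ \le\ \sup_{\Sigma\in\mathcal S}\Pi(\Sigma)+CR,$$

*where*

$$R=\delta\big(\sqrt{w\ell}+\ell\big)+\frac wT,\qquad \ell=\log\frac Tw,\qquad \delta=\omega(wh)+a+d.$$

*If the test is sign invariant, one may take $\delta=\omega(wh)+a+d^2$.*

The sample as a whole need not be close to any i.i.d. sample, because volatility may change by a large factor over $[0,1]$.

**Theorem 3.2.** *Let $p=1$ and $\mathcal S=[1,2]$. There are numerical constants $c,m_0>0$ with the following property. If $w$ is a multiple of 4, $w\ge4\ell$ and $T/w\ge m_0$, then some scale invariant scan test and some model in $H_0(\omega,a,d)$ satisfy*

$$\mathbb P(\text{reject})-\Pi\ \ge\ c\min\big\{1,\ (\omega(wh)+a+d)\sqrt{w\ell}\big\}.$$

*The bound with $\omega(wh)+d^2$ in place of $\omega(wh)+a+d$ is attained by a test that is also sign invariant.*

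Since $w/T\le\omega(wh)/\omega(1)$, Theorem 3.1 has the exact worst-case order for fixed $\omega$ and these windows. The same is true of its sign invariant version when $a=0$.

### 3.2 Asymptotic Distribution under Quadratic and General Loss

Let $p=1$ and $\mathcal S=[\sigma_-^2,\sigma_+^2]$, with $\omega$ and $0<\sigma_-<\sigma_+<\infty$ fixed. Put $\delta_T=\omega(nh)+a+d$, with $d^2$ in place of $d$ if $L$ is even.

**Condition 1.** $(\log T)^3/n+\delta_T\sqrt{n\log T}\to0$.

**Assumption 3.1.** The loss $L$ is Borel and not almost everywhere constant. In addition, one of the following holds:

(a) $|L(x)|\le K(1+x^2)$ for some $K$;

(b) for some $q>4$, $\mathbb E|L(\sigma_+Z)|^q<\infty$ and $T^{2/q}(\log T)/n\to0$.

Part (a) covers the absolute, check, Huber and zero–one losses. Part (b) covers the Linex loss with $n\ge T^\epsilon$. Define

$$\gamma_m=(4\log m-2\log\log m)^{1/2},\qquad \gamma_m'=2\log m+\tfrac12\log\log m+\log3,$$

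and let $\mathscr V$ have distribution function $\exp(-\pi^{-1/2}e^{-v})$.

**Theorem 3.3.** *Let $H_0(\omega,a,d)$ and Condition 1 hold.*

*(i) Under quadratic loss,*

$$\sqrt{\log m}\,\big(\sqrt{n/2}\,\mathrm B_{\max}-\gamma_m\big)\Rightarrow\mathscr V,\qquad \sqrt{(n/2)\log m}\;\mathrm{MB}_{\max}-\gamma_m'\Rightarrow\mathscr V.$$

*(ii) Under Assumption 3.1,*

$$\sqrt{\log m}\,\big(\sqrt n\,\mathrm G_{\max}-\gamma_m\big)\Rightarrow\mathscr V,\qquad \sqrt{n\log m}\;\mathrm{MG}_{\max}-\gamma_m'\Rightarrow\mathscr V.$$

*The limits are unchanged if terms that are uniformly $o_{\mathbb P}((n\log T)^{-1/2})$ are added to the differences $B_i-B_{i-n}$.*

**Remark 3.1.** Condition (1.1) gives $\sqrt{n\log T}=o((T\log T)^{1/3})$. In the Example it therefore implies Condition 1 whenever $\vartheta<1/6$ and

$$\varrho_T=T^{-1/6}(\log T)^{-2/3}\ \text{ for even loss},\qquad \varrho_T=T^{-1/3}(\log T)^{-5/6}\ \text{ in general}.$$

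Casini (2018) assumes $\vartheta<1/8$ and $\varrho_T=T^{-1/2}$. With even loss and $n\asymp(\log T)^4$, the rate $\varrho_T=(\log T)^{-2}$ is enough.

**Remark 3.2.** Casini (2018) subtracts an in-sample average loss in the numerators. This term cancels under the fixed scheme. For the other schemes, his supplement shows that under his assumptions its contribution is $o_{\mathbb P}((n\log T)^{-1/2})$, so the last sentence of Theorem 3.3 applies. His Theorem 3.2 is printed with an additional factor $2^{-1/2}$. That factor should be deleted, as one sees from quadratic loss, where $D_i/B_i^2\to2$.

### 3.3 Necessity of the Conditions on the Block Length

**Theorem 3.4.** *Let $\sigma_t^2=e^{f(t)}$ for a fixed deterministic Lipschitz function $f$, and let $\mu=0$ and $d_k=0$. Suppose that $m\to\infty$ and*

$$(\log m)^3/n\to\alpha_1\in[0,\infty],\qquad n^{3/2}h\sqrt{\log m}\to\alpha_2\in[0,\infty].$$

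*Then, for every $v$,*

$$\mathbb P\Big(\sqrt{\log m}\,\big(\sqrt{n/2}\,\mathrm B_{\max}-\gamma_m\big)\le v\Big)\to\exp\big(-\chi\,\pi^{-1/2}e^{-v}\big),$$

*where, with the convention $\infty\cdot0=0$,*

$$\chi=\cosh\big(\sqrt{8\alpha_1}\big)\int_0^1\cosh\big(\alpha_2f'(t)/\sqrt2\big)\,dt\in[1,\infty].$$

*In particular, for every non-constant $f$ and every sequence $n$ with $m\to\infty$, the limit is $\mathscr V$ if and only if*

$$(\log T)^3/n+n^{3/2}h\sqrt{\log T}\to0.$$

Since $\chi\ge1$, Gumbel critical values lead to over-rejection at both ends of this range.

## 4 Extensions

### 4.1 All Block Lengths at Once

Whenever $\Pi$ is constant, critical values simulated from i.i.d. standard normal errors give a size error of at most $CR$. This applies to scale invariant tests. It also applies to tests based on the ranks of the losses, provided $L(Z)$ has no atoms.

For example, take $p=1$ and quadratic loss, and let $U_{n,i}=\log(B_{i-n}/B_i)$ be computed with block length $n$. The maximal local log likelihood ratio is

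$$\mathrm{LR}_{\max}=\max_{1\le n\le w/2}\ \max_{n\le i\le T-n}\ n\log\cosh(U_{n,i}/2).$$

For fixed $\alpha\in(0,1)$, let $\mathrm{cv}$ be its $(1-\alpha)$-quantile under i.i.d. standard normal errors.

**Corollary 4.1.** *(i) Under $H_0(\omega,a,d)$, $|\mathbb P(\mathrm{LR}_{\max}>\mathrm{cv})-\alpha|\le CR$, with $\delta=\omega(wh)+a+d^2$.*

*(ii) Suppose instead that $\sigma_-\le\sigma_t\le\sigma_+$ and (2.3) hold. Suppose there are two adjacent deterministic blocks of length $n\le w/2$ such that the infimum of $\log\sigma_t^2$ over one exceeds its supremum over the other by at least $\Delta\in(0,1]$. If $n\Delta^2\ge200\log T$ and $a+d=o(\Delta)$, then $\mathbb P(\mathrm{LR}_{\max}>\mathrm{cv})\to1$.*

A change of fixed size is thus detected even if it lasts only for a multiple of $\log T$ observations.

### 4.2 Inconsistent Estimators

Suppose the forecasts use a coefficient close to some $\mathscr F_0$-measurable $\bar\beta$, which need not be close to $\beta^*$. With $b=\beta^*-\bar\beta$ and fixed $\tau$, the errors are

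$$\varepsilon_k=d_k+h^{-1/2}\big(\Delta_ke+b'\Delta_{k-\tau}X\big),\qquad k=\tau+1,\dots,T. \tag{4.1}$$

**Corollary 4.2.** *Let $e$ and $X$ be continuous Itô processes with $\langle e,X\rangle=0$. Suppose that each has a positive definite spot covariance satisfying the inequalities in (2.2) and a drift satisfying (2.3). Suppose also that $|d_k|\le d\,\sigma_{e,(k-1)h}$. Then every scale invariant scan test applied to (4.1) satisfies*

$$|\mathbb P(\text{reject})-\Pi|\le CR.$$

*Here $R$ is computed with $w+\tau$ in place of $w$ and with the first choice of $\delta$ in Theorem 3.1. The constant $C$ depends only on $\kappa$.*

The bound depends neither on $b$ nor on the number of predictors. Under the fixed scheme we may take $\bar\beta=\hat\beta$ and $d=0$. The limits in Theorem 3.3(i) then hold under Condition 1 for every estimator.

## 5 Conclusions

The size of any scan test for forecast instability can be computed from i.i.d. Gaussian errors, with an error of optimal order. This gives the Gumbel limits under weaker conditions on the block length, the loss, the drift and the estimator. It also gives valid tests for blocks too short for those limits to hold. We have proved necessity of the block length conditions only for $\mathrm B_{\max}$. The optimality in Theorem 3.2 is a worst-case statement, so a particular test may be more accurate. Jumps and microstructure noise are outside our model.

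## References

Arratia, R., L. Goldstein and L. Gordon (1989): "Two moments suffice for Poisson approximations: the Chen–Stein method," *Annals of Probability*, 17, 9–25.

Bibinger, M., M. Jirak and M. Vetter (2017): "Nonparametric change-point analysis of volatility," *Annals of Statistics*, 45, 1542–1578.

Bibinger, M. and M. Madensoy (2019): "Change-point inference on volatility in noisy Itô semimartingales," *Stochastic Processes and their Applications*, 129; arXiv:1711.08736.

Bollerslev, T., J. Li and Z. Liao (2021): "Fixed-$k$ inference for volatility," *Quantitative Economics*, 12, 1053–1084.

Brutsche, J. and L. Riepl (2026): "Sharp adaptive nonparametric testing for constant volatility," arXiv:2604.25668.

Bugni, F. A., J. Li and Q. Li (2023): "Permutation-based tests for discontinuities in event studies," *Quantitative Economics*, 14; arXiv:2007.09837.

Casini, A. (2018): "Tests for forecast instability and forecast failure under a continuous record asymptotic framework," arXiv:1803.10883.

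Casini, A. and P. Perron (2024): "Change-point analysis of time series with evolutionary spectra," *Journal of Econometrics*, 242; arXiv:2106.02031.

Eldan, R., D. Mikulincer and A. Zhai (2020): "The CLT in high dimensions: quantitative bounds via martingale embedding," *Annals of Probability*, 48, 2494–2524.

Erdős, P. and L. Lovász (1975): "Problems and results on 3-chromatic hypergraphs and some related questions," in *Infinite and Finite Sets*, North-Holland, 609–627.

Giacomini, R. and B. Rossi (2009): "Detecting and predicting forecast breakdowns," *Review of Economic Studies*, 76, 669–705.

Jacod, J., J. Li and Z. Liao (2021): "Volatility coupling," *Annals of Statistics*, 49, 1982–1998.

Li, Q. (2024): "Uniform inference for high-frequency data," working paper, Singapore Management University.

Mironov, I. (2017): "Rényi differential privacy," *IEEE Computer Security Foundations Symposium*, 263–275.

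Mykland, P. A. and L. Zhang (2009): "Inference for continuous semimartingales observed at high frequency," *Econometrica*, 77, 1403–1445.

Stock, J. H. and M. W. Watson (2003): "Forecasting output and inflation: the role of asset prices," *Journal of Economic Literature*, 41, 788–829.

Wu, W. and Z. Zhou (2024): "Multiscale jump testing and estimation under complex temporal dynamics," *Bernoulli*, 30; arXiv:1909.06307.

Wu, W. B. and Z. Zhao (2007): "Inference of trends in time series," *Journal of the Royal Statistical Society B*, 69, 391–410.

Zaitsev, A. Yu. (2013): "The accuracy of strong Gaussian approximation for sums of independent random vectors," *Russian Mathematical Surveys*, 68, 721–761.

---

# Supplemental Material

## S.A Mathematical Proofs

### S.A.1 Additional Notation

The positive constants $C$ and $c$ may change from line to line. For probability measures $P,Q$ and $\delta\in(0,1]$, we write $P\approx_\delta Q$ if, for all measurable $f\ge0$ and all $\theta\in[\delta,1]$,

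$$Pf\le e^{\delta^2/\theta}\big(Qf^{1+\theta}\big)^{1/(1+\theta)}\quad\text{and}\quad Qf\le e^{\delta^2/\theta}\big(Pf^{1+\theta}\big)^{1/(1+\theta)}.$$

This relation is preserved when $\delta$ is increased and when both measures are mapped by the same function. We denote by $Q_\Sigma$ the law of an infinite i.i.d. $\mathscr N(0,\Sigma)$ sequence.

### S.A.2 Localization

Suppose (2.2)–(2.3) hold only on an event of probability at least $1-\epsilon$. Stop $\Sigma$ at the infimum of the times at which (2.2) fails. If $\Sigma_0\notin\mathcal S$, replace the process by a constant in $\mathcal S$. Then set $\mu_t$ and $d_k$ to zero wherever (2.3) fails.

By continuity the new model belongs to $H_0(\omega,a,d)$, and its errors agree with the original ones on the given event. Hence Theorem 3.1 holds with $CR+\epsilon$ in place of $CR$. Letting $\epsilon\downarrow0$ after $T\to\infty$ accommodates $O_{\mathbb P}(1)$ factors in $\omega$, $a$ and $d$.

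### S.A.3 Preliminary Lemmas

**Lemma S.A.1.** *(i) If $P\approx_\delta Q$, $Q\approx_\delta Q'$ and $\delta\le1/3$, then $P\approx_{3\delta}Q'$.*

*(ii) Let $\delta\le1/2$ and $G=dQ/dP>0$. If $PG^r\le e^{r^2\delta^2}$ for $1\le|r|\le1/\delta$, then $P\approx_{2\delta}Q$.*

*(iii) If $0<|x|\le d\le1/2$, then $\mathscr N(x,I)\approx_{2d}\mathscr N(0,I)$. On the $\sigma$-field of symmetric Borel sets, the relation holds with $4d^2$ in place of $2d$.*

*Proof.* (i) Apply the definition twice with $\theta/3$, and use $(1+\theta/3)^2\le1+\theta$.

(ii) Let $\theta\in[2\delta,1]$. Hölder's inequality gives

$$Qf\le\big(PG^{1+1/\theta}\big)^{\frac\theta{1+\theta}}\big(Pf^{1+\theta}\big)^{\frac1{1+\theta}},\qquad Pf\le\big(PG^{-1/\theta}\big)^{\frac\theta{1+\theta}}\big(Qf^{1+\theta}\big)^{\frac1{1+\theta}}.$$

Since $1+1/\theta\le2/\theta\le1/\delta$, both leading factors are at most $e^{2\delta^2/\theta}$.

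(iii) Put $y=|x|$. The likelihood ratio has $r$th moment $e^{(r^2-r)y^2/2}$, so (ii) gives the first claim. On symmetric sets the likelihood ratio has the law of $G=e^{-y^2/2}\cosh(yZ)$. We use

$$u^2/2-u^4/12\le\log\cosh u\le u^2/2. \tag{S.1}$$

For $1\le r\le1/(2d^2)$ this gives

$$\mathbb EG^r\le e^{-ry^2/2}(1-ry^2)^{-1/2}\le e^{r^2y^4/2}.$$

For $r\ge1$, the inequality $e^{-u}\le1-u+u^2/2$ with $u=r\log\cosh(yZ)\ge0$ gives

$$\mathbb EG^{-r}\le e^{ry^2/2}\big(1-ry^2/2+ry^4/4+3r^2y^4/8\big)\le e^{r^2y^4}.$$

Now apply (ii) with $\delta=2d^2$. $\square$

The next lemma treats one forecast error, with its sampling interval rescaled to $[0,1]$.

**Lemma S.A.2.** *Let $X=\int_0^1(\mu_t\,dt+c_t^{1/2}dW_t)$, where $c$ is an adapted symmetric $p\times p$ matrix process and*

$$|c_t-I|\le\delta,\qquad |c_t-c_u|\le\delta|t-u|^\kappa,\qquad |\mu_t|\le\delta.$$

*There are $\delta_0,C>0$, depending only on $p$ and $\kappa$, such that for $\delta\le\delta_0$ the conditional law of $X$ given $\mathscr F_0$ is almost surely $\approx_{C\delta}\mathscr N(0,I)$.*

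*Proof.* All expectations are conditional on $\mathscr F_0$.

*Step 1: an adapted covariance with integral $I$.* For $t<1$ let

$$\bar c_t=(1-t)^2\Big(I+2\int_0^t\frac{c_u}{(1-u)^3}\,du\Big),\qquad v_t=3\bar c_t-2c_t.$$

The matrix $\bar c_t$ is a convex combination of $I$ and past values of $c$. Hence $|v_t-I|\le5\delta\le1/2$. Differentiation gives $\frac d{dt}[(1-t)\bar c_t]=-v_t$, so

$$\int_0^1v_t\,dt=I. \tag{S.2}$$

Moreover,

$$|c_t-\bar c_t|\le\delta(1-t)^2+2\delta(1-t)^2\int_0^t(1-u)^{\kappa-3}du\le3\delta(1-t)^\kappa.$$

The matrix square root is 1-Lipschitz on $\{c\succeq I/2\}$. Therefore $H_t=c_t^{1/2}-v_t^{1/2}$ satisfies $|H_t|\le9\delta(1-t)^\kappa$.

*Step 2: the remainder is a drift.* Let $M_t=\int_0^t(1-u)^{-1}H_u\,dW_u$. Each coordinate of $M$ has quadratic variation at most

$$V(t)=81\delta^2\int_0^t(1-u)^{2\kappa-2}du,\qquad\text{and}\qquad \Gamma:=\int_0^1V(t)\,dt=\frac{81\delta^2}{2\kappa}.$$

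Integration by parts gives $\int_0^tH\,dW=(1-t)M_t+\int_0^tM_u\,du$. The first term on the right tends to zero in $L^2$ as $t\uparrow1$, because $(1-t)V(t)\le\Gamma$. Thus

$$X=\int_0^1v_t^{1/2}(dW_t+\phi_t\,dt),\qquad \phi_t=v_t^{-1/2}(M_t+\mu_t). \tag{S.3}$$

*Step 3: change of measure.* Each coordinate $M_t^i$ is sub-Gaussian with variance proxy $V(t)$, so $\mathbb E\exp\{(M_t^i)^2/(4V(t))\}\le\sqrt2$. Jensen's inequality, applied to the average over $i$ and to the probability measure $V(t)dt/\Gamma$, yields

$$\mathbb E\exp\Big\{\frac1{4p\Gamma}\int_0^1|M_t|^2dt\Big\}\le\sqrt2.$$

Put $\Xi=\int_0^1|\phi_t|^2dt\le4\int_0^1|M_t|^2dt+4\delta^2$. By Jensen's inequality again, there is $C_1$ such that $\mathbb Ee^{x\Xi}\le e^{C_1x\delta^2}$ for $0\le x\le1/(C_1\delta^2)$.

For small $\delta$, Novikov's condition therefore holds for $G=\exp(-\int_0^1\phi'dW-\Xi/2)$. The Cauchy–Schwarz inequality and the exponential supermartingale with integrand $-2r\phi$ give

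$$\mathbb EG^r\le\big(\mathbb Ee^{(2r^2-r)\Xi}\big)^{1/2}\le e^{3C_1r^2\delta^2},\qquad 1\le|r|\le(3C_1)^{-1/2}\delta^{-1}.$$

Under the measure with density $G$, the process $W+\int\phi\,dt$ is a Wiener process. By (S.2)–(S.3), $X$ is then the terminal value of a continuous martingale whose terminal bracket is $I$. The associated complex exponential martingale is bounded, so $\mathbb E[Ge^{i\xi'X}]=e^{-|\xi|^2/2}$ for all $\xi$.

These identities and bounds hold simultaneously under almost every regular conditional law of $(X,G)$: take rational $\xi$ and $r$, then use continuity and Fatou's lemma. Apply Lemma S.A.1(ii) to this law and project onto $X$. $\square$

**Lemma S.A.3.** *Let $U$ be the logarithm of the ratio of two independent $\chi_n^2$ variables, and let $Y=\sqrt n\,U/2$. Then:*

*(i) $\mathbb P(Y>y)\ge c\,\bar\Phi(y)$ for all $n$ and $y$;*

*(ii) $\mathbb P(Y>y)/\bar\Phi(y)\to1$ uniformly in $0\le y\le y_n$ if $y_n=o(n^{1/4})$;*

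*(iii) $\mathbb P(Y>y-t)\ge\mathbb P(Y>y)\exp\{t\sqrt n\tanh((y-t)/\sqrt n)\}$ for $0\le t\le y$;*

*(iv) $\mathbb P(n\log\cosh(U/2)>t)\le Ce^{-t/2}$.*

*Proof.* The variable $(1+\tanh(U/2))/2$ is $\mathrm{Beta}(n/2,n/2)$. Hence $Y$ has density $k_n\cosh^{-n}(y/\sqrt n)$. Since $\cosh^n(y/\sqrt n)\ge\cosh y$, dominated convergence gives $k_n\to(2\pi)^{-1/2}$.

Part (i) follows from (S.1). For (ii), assume without loss of generality that $y_n\to\infty$. By (S.1) the density is uniformly equivalent to the normal density on $[0,2y_n]$. By log-concavity its mass beyond $2y_n$ is $o(\bar\Phi(y_n))$. Part (iii) holds because the log density has derivative $-\sqrt n\tanh(y/\sqrt n)$. On the event in (iv) the density is at most $k_ne^{-t/2}\cosh^{-1/2}y$, which proves (iv). $\square$

### S.A.4 Proofs of Section 3

#### S.A.4.1 Proof of Theorem 3.1

In this proof, $n=g\lceil w/g\rceil\in[w,2w)$ and $m=\lfloor T/n\rfloor$. We may assume that $R$ is below a small constant, since otherwise the theorem is trivial. Then $m$ is large, $\delta$ is small, $\log m\le\ell$ and $1/m\le CR$.

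**Lemma S.A.4.** *Let $k_0\le k<k+k'\le\min(k_0+3n,T)$ and $S=\Sigma_{k_0h}$. Let $D\subset(\mathbb R^p)^{k'}$ be Borel, and sign invariant if $\delta$ is defined with $d^2$. Then, almost surely,*

$$\big|\mathbb P\big((\varepsilon_{k+1},\dots,\varepsilon_{k+k'})\in D\mid\mathscr F_{kh}\big)-Q_S(D)\big|\le\eta\,Q_S(D)+m^{-2},\qquad \eta=CR.$$

*Proof.* Fix $i$ with $k<i\le k+k'$, and let $c_t=S^{-1/2}\Sigma_{(i-1+t)h}S^{-1/2}$. By (2.2) and the properties of $\omega$,

$$|c_t-I|\le6\omega(wh),\qquad |c_t-c_u|\le2\omega(h)|t-u|^\kappa.$$

By Lévy's characterization and (2.3), $S^{-1/2}(\varepsilon_i-d_i)$ has the form required by Lemma S.A.2, with parameter $C\delta$. Also $|S^{-1/2}d_i|\le2d$. Lemmas S.A.1–S.A.2 show that the law of $\varepsilon_i$ given $\mathscr F_{(i-1)h}$ is $\approx_{\delta_1}\mathscr N(0,S)$, where $\delta_1=C\delta$. In the sign invariant case this holds on symmetric sets.

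For $0\le i\le k'$, let $V_i$ be the probability of $D$ when its first $i$ arguments are set to $\varepsilon_{k+1},\dots,\varepsilon_{k+i}$ and the others are drawn independently from $\mathscr N(0,S)$. Given the past, $V_i$ is a function of $\varepsilon_{k+i}$ whose $\mathscr N(0,S)$-mean is $V_{i-1}$. This function is even in the sign invariant case. Hence, for $\theta\in[\delta_1,1]$,

$$\mathbb E\big[V_i^{1/(1+\theta)}\mid\mathscr F_{(k+i-1)h}\big]\le e^{\delta_1^2/\theta}V_{i-1}^{1/(1+\theta)},\qquad V_{i-1}\le e^{\delta_1^2/\theta}\,\mathbb E\big[V_i^{1+\theta}\mid\mathscr F_{(k+i-1)h}\big]^{1/(1+\theta)}.$$

Write $P$ for the conditional probability in the lemma and $Q=Q_S(D)=V_0$. Since $V_{k'}$ is the indicator of the event, iteration gives

$$P\le e^{k'\delta_1^2/\theta}Q^{1/(1+\theta)},\qquad Q\le e^{k'\delta_1^2/\theta}P^{1/(1+\theta)}.$$

Choose $\theta=\delta_1(1+\sqrt{w/\ell})$. Then $k'\delta_1^2/\theta\le CR$ and $\theta\log m\le CR$, and in particular $\theta\le1$. For $x\ge0$ we have $x^{1/(1+\theta)}\le m^{3\theta}\max(x,m^{-3})$. It follows that

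$$P\le e^{CR}\max(Q,m^{-3}),\qquad Q\le e^{CR}\max(P,m^{-3}),$$

which implies the claim. $\square$

*Step 1: declumping.* Divide the observations into $m$ consecutive cells of length $n$ and a remainder. Let $\mathscr G_j=\mathscr F_{jnh}$. For $j<m$, let $E_j$ be the event that some scanned window starting in cell $j$ lies in $A$. Because $g$ divides $n$, each $E_j$ is the same function of cells $j$ and $j+1$. Let $E_m$ be the corresponding event for all remaining windows. It depends only on the observations after $(m-1)n$, of which there are fewer than $2n$. All these events are sign invariant if $A$ is.

Put $N_j=\bigcap_{i\le j}E_i^c$, with $N_j=\Omega$ for $j\le0$, and $u_j=\mathbb P(N_j)$. The test accepts with probability $u_m$. Define

$$\psi(\Sigma)=Q_\Sigma(E_1),\qquad \lambda(\Sigma)=\begin{cases}Q_\Sigma(E_1^c\cap E_2),&\psi(\Sigma)\le1/2,\\ 1,&\text{otherwise.}\end{cases}$$

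Under $Q_\Sigma$, the events $E_1$ and $E_3$ are independent. Hence

$$\psi(1-\psi)=Q_\Sigma(E_1^c\cap E_3)\le Q_\Sigma(E_1^c\cap E_2)+Q_\Sigma(E_2^c\cap E_3).$$

It follows that $\psi\le4\lambda$ in both cases. Let $\lambda_-$ and $\lambda_+$ be the infimum and supremum of $\lambda$ over $\mathcal S$. We shall prove

$$e^{-m\lambda_+}-CR\le u_m\le e^{-m\lambda_-}+CR. \tag{S.4}$$

*Step 2: the lower bound.* Put $\Lambda=(1+\eta)\lambda_++m^{-2}$. If $\Lambda>1/64$, then $e^{-m\lambda_+}\le C/m$ and there is nothing to prove. Suppose $\Lambda\le1/64$.

For $2\le j<m$ we have $N_{j-3}\in\mathscr G_{j-2}$, so Lemma S.A.4 gives

$$u_{j-1}-u_j\le\mathbb P(N_{j-3}\cap E_{j-1}^c\cap E_j)\le\Lambda u_{j-3}. \tag{S.5}$$

For $j\in\{1,m\}$ we condition on $\mathscr G_{j-1}$ and use $Q_\Sigma(E_j)\le2\psi\le8\lambda$. This gives $u_{j-1}-u_j\le8\Lambda u_{j-3}$.

Since $(1-16\Lambda)^2\ge1/2$, induction shows that $u_j\ge(1-16\Lambda)u_{j-1}$ for all $j$. Inserting $u_{j-3}\le(1-16\Lambda)^{-2}u_{j-1}$ into (S.5), we obtain

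$$u_m\ge\exp(-m\Lambda-C\Lambda-Cm\Lambda^2).$$

With $x=m\lambda_+$, the right side equals $e^{-x-y}$ for some $0\le y\le C(\eta x+(1+x)^2/m)$. It is therefore at least $e^{-x}-ye^{-x}\ge e^{-x}-CR$.

*Step 3: the upper bound.* Fix $3\le j<m$. Let $S=\Sigma_{(j-2)nh}$, let $\iota$ be the indicator of $N_{j-3}$, and put $\rho_i=\mathbb P(N_{i-1}\cap E_i\mid\mathscr G_{j-2})$. We claim that

$$\rho_j+8\lambda_-(\rho_{j-2}+\rho_{j-1}+\rho_j)+2m^{-2}\ge(1-\eta)\lambda_-\iota. \tag{S.6}$$

On $\{\psi(S)>1/2\}$, Lemma S.A.4 gives $\mathbb P(E_j\mid\mathscr G_{j-2})\ge1/4$. Hence $\rho_{j-2}+\rho_{j-1}+\rho_j\ge\iota/4$, and (S.6) holds.

On $\{\psi(S)\le1/2\}$ we use the inclusion

$$N_{j-3}\cap E_{j-1}^c\cap E_j\ \subset\ (N_{j-1}\cap E_j)\cup(N_{j-3}\cap E_{j-2}\cap E_j).$$

Given $\mathscr G_{j-2}$, the left side has probability at least $(1-\eta)\lambda(S)\iota-m^{-2}$. The event $N_{j-3}\cap E_{j-2}$ belongs to $\mathscr G_{j-1}$, and $\mathbb P(E_j\mid\mathscr G_{j-1})\le8\lambda(S)+m^{-2}$. Therefore

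$$\rho_j+2m^{-2}\ge\lambda(S)\big[(1-\eta)\iota-8\rho_{j-2}\big].$$

The left side is nonnegative. We may thus replace $\lambda(S)$ by $\lambda_-$, whatever the sign of the bracket. This proves (S.6).

Now let $\tilde u_j=u_j+8\lambda_-(u_{j-2}+u_{j-1}+u_j)$. Taking expectations in (S.6) gives

$$\tilde u_{j-1}-\tilde u_j+2m^{-2}\ge(1-\eta)\lambda_-u_{j-3}\ge\frac{(1-\eta)\lambda_-}{1+24\lambda_-}\,\tilde u_{j-1}.$$

Iterate this from $j=3$ to $j=m-1$, and put $x=m\lambda_-\le m$. We find

$$u_m\le\tilde u_{m-1}\le\Big(1+\frac{24x}m\Big)e^{-x'}+\frac2m,\qquad x'=\frac{(1-3/m)(1-\eta)\,x}{1+24x/m}.$$

Here $x'\ge cx$ and $0\le x-x'\le x(\eta+(3+24x)/m)$. Since $e^{-x'}-e^{-x}\le(x-x')e^{-x'}$, the upper bound in (S.4) follows.

*Step 4: conclusion.* Apply (S.4) to i.i.d. $\mathscr N(0,\Sigma)$ errors, with $\mathcal S=\{\Sigma\}$. This gives $|1-\Pi(\Sigma)-e^{-m\lambda(\Sigma)}|\le CR$ for every $\Sigma$. Taking the supremum and infimum over $\mathcal S$ and combining with (S.4) proves the theorem. $\square$

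#### S.A.4.2 Proof of Theorem 3.2

Write $w=4n$, $m=\lfloor T/w\rfloor$ and $g=w$. We use rejection regions whose probability under i.i.d. centered normal errors is $1/m$. Our models have deterministic coefficients with period $wh$, so the windows are i.i.d. If a model multiplies the probability of the region by at least $1+t$, with $t\in[0,1]$, then

$$\mathbb P(\text{reject})-\Pi\ge(1-1/m)^m-\big(1-(1+t)/m\big)^m\ge ct.$$

It therefore suffices to obtain a factor $\exp(c\Delta\sqrt{w\ell})$ in each of the three cases below.

Let $y$ be the upper $1/m$-quantile of the variable $Y$ in Lemma S.A.3. By part (i) of that lemma, $y\ge\sqrt\ell$ for large $m_0$, whatever the degrees of freedom. Recall that $n\ge\ell$.

*Volatility.* Let $\Delta=\min\{\omega(wh)/4,(w\ell)^{-1/2}\}$. Let $\sigma_t^2$ equal $1$ on the first quarter of each window and $1+\Delta$ on the third, and interpolate linearly. Then

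$$|\sigma_t^2-\sigma_s^2|\le\Delta\min\{1,4|t-s|/(wh)\}\le\omega(|t-s|).$$

Compute $Y$ from the ratio of the sums of squares over the third and first quarters, and reject if $Y>y$. This test is scale and sign invariant. The model shifts $Y$ by $\sqrt n\log(1+\Delta)/2\le y/2$, so Lemma S.A.3(iii) gives the required factor.

*Estimation error, sign invariant case.* Use the same test with $\sigma=1$. Let $\Delta=\min\{d^2,(w\ell)^{-1/2}\}$. Take $d_k=\sqrt\Delta$ on the third quarter and $d_k=0$ elsewhere. The numerator is then $\chi^2_{n+2J}$, where $J$ is Poisson with mean $\nu=n\Delta/2$.

Let $\Theta=(1+\tanh(Y/\sqrt n))/2$. Given $J$, its density relative to the $\mathrm{Beta}(n/2,n/2)$ law is

$$\Theta^J\prod_{i=0}^{J-1}\frac{n+i}{n/2+i}\ \ge\ (2\Theta)^Je^{-J(J-1)/(2n)}.$$

On the rejection region, $\log(2\Theta)\ge c\sqrt{\ell/n}$. By Jensen's inequality in $J$, the likelihood ratio there is at least $\exp\{c\nu\sqrt{\ell/n}-\nu^2/(2n)\}$. The second term in the exponent is at most $C/\ell$ times the first. This gives the factor for large $m_0$.

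*Drift or estimation error, general case.* Let $\sigma=1$ and $\Delta=\min\{\max(a,d),(w\ell)^{-1/2}\}$. Give every error the mean $\Delta$, through either $\mu$ or $d_k$. Let $V$ be the cosine of the angle between the window and $(1,\dots,1)$, and reject for large $V$.

For centered errors, $(1+V)/2$ is $\mathrm{Beta}((w-1)/2,(w-1)/2)$. Hence $V\ge c\sqrt{\ell/w}$ on the rejection region. The likelihood ratio of the direction of the window is $\mathbb E\exp(\Delta\sqrt w\,V\varsigma-w\Delta^2/2)$, where $V$ is held fixed and $\varsigma$ is the square root of a $\chi_w^2$ variable. By Jensen's inequality this is at least $\exp(c\Delta\sqrt{w\ell}-w\Delta^2/2)$. Again the second term is at most $C/\ell$ times the first. $\square$

#### S.A.4.3 Proof of Theorem 3.3

We use two known results.

*Sakhanenko's inequalities* [see Zaitsev (2013)]. Let $\xi_1,\dots,\xi_T$ be i.i.d. with mean zero and variance $s^2$. For a Wiener process $\mathbb B$, put $\mathcal E=\max_{k\le T}|\sum_{i\le k}\xi_i-s\mathbb B(k)|$. For each $q>2$ there is a joint construction with $\mathbb E\mathcal E^q\le C_qT\,\mathbb E|\xi_1|^q$. If $\lambda\mathbb E|\xi_1|^3e^{\lambda|\xi_1|}\le s^2$, there is one with $\mathbb Ee^{c\lambda\mathcal E}\le1+\lambda s\sqrt T$, where $c$ is an absolute constant.

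*Gaussian extremes* [Wu and Zhao (2007), Lemmas 1–2]. With $\mathbb D(t)=|\mathbb B(t+1)-2\mathbb B(t)+\mathbb B(t-1)|$,

$$\sqrt{\log m}\Big(\max_{t=1,\dots,m-1}\mathbb D(t)-\gamma_m\Big)\Rightarrow\mathscr V,\qquad \sqrt{\log m}\sup_{1\le t\le m-1}\mathbb D(t)-\gamma_m'\Rightarrow\mathscr V. \tag{S.7}$$

Since $\omega(x)\ge\omega(1)x$, Condition 1 implies $n=o(T^{2/3})$ and $\log m\asymp\log T$. It also implies $R\to0$ for $w=2n$. By Theorem 3.1, it suffices to treat i.i.d. $\mathscr N(0,s_T^2)$ errors for an arbitrary sequence $s_T\in[\sigma_-,\sigma_+]$.

For $s$ in this interval, the $\mathscr N(0,s^2)$ density is at most $\sigma_+/\sigma_-$ times the $\mathscr N(0,\sigma_+^2)$ density. Thus $\operatorname{Var}L(sZ)$ is continuous in $s$, and it is positive. Let $\xi_k$ be $L(\varepsilon_k)$ standardized to mean zero and variance one. Uniformly in $T$, we have $\mathbb Ee^{c|\xi_k|}\le C$ in case (a) and $\mathbb E|\xi_k|^q\le C$ in case (b).

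The approximation error $\mathcal E$ is $O_{\mathbb P}(\log T)$ in case (a) and $O_{\mathbb P}(T^{1/q})$ in case (b). In both cases,

$$\mathcal E=o_{\mathbb P}\big(\sqrt{n/\log T}\big). \tag{S.8}$$

In particular, all averages of $n$ consecutive $\xi_k$ are uniformly $O_{\mathbb P}(\sqrt{(\log T)/n})=o_{\mathbb P}(1/\log T)$.

We next show that the averages of $\xi_k^2-1$ are also uniformly $o_{\mathbb P}(1/\log T)$. In case (b), Sakhanenko's inequality with exponent $q/2$ bounds them by $O_{\mathbb P}((T^{2/q}+\sqrt{n\log T})/n)$, which suffices.

In case (a), let $X_k=\xi_k^2\mathbf 1\{|\xi_k|\le K\log T\}$ with $K$ large. With probability tending to one, $X_k=\xi_k^2$ for all $k$. Also $\mathbb EX_k=1+O(1/T)$. For $|\lambda|=\sqrt{(\log T)/n}$, Condition 1 gives $|\lambda|X_k\le o(1)|\xi_k|$. Hence $\mathbb Ee^{\lambda(X_k-\mathbb EX_k)}\le e^{C\lambda^2}$. Chernoff's inequality and a union bound then give the uniform order $\sqrt{(\log T)/n}$.

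It follows that $D_i/\operatorname{Var}L(\varepsilon_1)=1+o_{\mathbb P}(1/\log T)$ uniformly in $i$. By (S.8) and Brownian scaling,

$$\sqrt n\,\mathrm G_{\max}=\max_{t=1,\dots,m-1}\mathbb D(t)+o_{\mathbb P}\big((\log T)^{-1/2}\big).$$

The same holds for $\mathrm{MG}_{\max}$, with $t$ ranging over the multiples of $1/n$ in $[1,T/n-1]$. Replacing this grid by the interval costs $O_{\mathbb P}(\sqrt{(\log T)/n})$, which is negligible. Since $m\le T/n<m+1$, (S.7) proves (ii).

The quadratic loss has mean $s_T^2$ and standard deviation $\sqrt2s_T^2$, and $B_i/s_T^2=1+o_{\mathbb P}(1/\log T)$ uniformly. The same expansions therefore hold for $\sqrt{n/2}\,\mathrm B_{\max}$ and $\sqrt{n/2}\,\mathrm{MB}_{\max}$. This proves (i).

Finally, apply Theorem 3.1 to the test that rejects when some denominator is below a small constant. It shows that under $H_0(\omega,a,d)$ the denominators are bounded away from zero with probability tending to one. This gives the last assertion. $\square$

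#### S.A.4.4 Proof of Theorem 3.4

In this proof $\ell=\log m$. If $\alpha_1>0$, then $n=O((\log T)^3)$ and $\alpha_2=0$. Put

$$x=\sqrt{2/n}\,\big(\gamma_m+v/\sqrt\ell\big),\qquad z=\sqrt n\,x/2.$$

We need the limit of $\mathbb P(\mathrm B_{\max}\le x)$. Note that

$$z^2=2\ell-\log\ell+2v+o(1),\qquad 2m\bar\Phi(z)\to\pi^{-1/2}e^{-v},\qquad z^2x/2\to\sqrt{8\alpha_1}. \tag{S.9}$$

*The case $\alpha_1=\infty$.* Here $R\to0$, so by Theorem 3.1 we may take $\sigma=1$. We have $\sqrt n\log(1+x)/2\le z-t$, where $t=z\min(x,1)/6$. By Lemma S.A.3(i), each ratio $B_{i-n}/B_i$ exceeds $1+x$ with probability at least

$$c\,\bar\Phi(z-t)\ge c\,\bar\Phi(z)e^{zt/2}.$$

Now $zt\to\infty$, and disjoint pairs of blocks are independent. Hence $\mathbb P(\mathrm B_{\max}\le x)\to0$.

*An expansion for $\alpha_1<\infty$.* Write $\varepsilon_k=s_kZ_k$, with $Z_k$ i.i.d. standard normal. Let $\bar s_j^2$ and $\zeta_j$ be the averages of $s_k^2$ and $Z_k^2$ over block $j$. The average loss in that block is

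$$\bar s_j^2\Big\{\zeta_j+\frac1n\sum_k\big(s_k^2/\bar s_j^2-1\big)(Z_k^2-1)\Big\},\qquad |s_k^2/\bar s_j^2-1|\le C/m.$$

By Bernstein's inequality, outside an event of probability $O(m^{-2})$, all $|\zeta_j-1|$ are at most $C\sqrt{\ell/n}$ and all the second terms in braces are at most $Cm^{-1}\sqrt{\ell/n}$. Uniformly in $j$, the logarithm of the $j$th ratio is therefore

$$U_j+\Delta_j+o_{\mathbb P}\big((n\ell)^{-1/2}\big),\qquad U_j=\log\frac{\zeta_j}{\zeta_{j+1}},\qquad \Delta_j=\log\frac{\bar s_j^2}{\bar s_{j+1}^2}.$$

The remainder amounts to an $o(1)$ change in $v$, and the claimed limit is continuous in $v$. We may thus work with the 1-dependent events

$$A_j=\big\{U_j+\Delta_j\notin[\log(1-x),\log(1+x)]\big\}.$$

The ratios $\Delta_j/(nh)$ are bounded. If block $j$ contains a fixed point $t$ at which $f$ is differentiable, they converge to $-f'(t)$.

*The case $\alpha_1,\alpha_2<\infty$.* Here $\sqrt n\Delta_j=O(\ell^{-1/2})$, $z^2x^2\to0$ and $z=o(n^{1/4})$. By the symmetry of $U_j$, Lemma S.A.3(ii) and the expansion of $\log(1\pm x)$,

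$$\mathbb P(A_j)=2\bar\Phi(z)\cosh\big(z^2x/2+z\sqrt n\Delta_j/2\big)(1+o(1))$$

uniformly in $j$. Since $\alpha_1\alpha_2=0$, (S.9) and dominated convergence give $\sum_j\mathbb P(A_j)\to\chi\pi^{-1/2}e^{-v}$.

On $A_j\cap A_{j+1}$, outside the exceptional event above, both $|\zeta_j-\zeta_{j+1}|$ and $|\zeta_{j+1}-\zeta_{j+2}|$ exceed $(1-o(1))x$. Hence either $|\zeta_j-\zeta_{j+2}|$ or $|\zeta_j-2\zeta_{j+1}+\zeta_{j+2}|$ exceeds $(2-o(1))x$. These two combinations have variances $4/n$ and $12/n$, and $x^2\sim8\ell/n$. Bernstein's inequality gives $\mathbb P(A_j\cap A_{j+1})\le m^{-4/3+o(1)}$.

For 1-dependent events, Arratia, Goldstein and Gordon (1989, Theorem 1) show that

$$\Big|\mathbb P\Big(\bigcap_jA_j^c\Big)-e^{-\sum_j\mathbb P(A_j)}\Big|\le\sum_{|i-j|\le1}\mathbb P(A_i)\mathbb P(A_j)+\sum_{|i-j|=1}\mathbb P(A_i\cap A_j).$$

The right side tends to zero, which proves the limit. If $f$ is constant, then $\Delta_j=0$, and this argument also covers $\alpha_2=\infty$.

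*The case $\alpha_2=\infty$ with $f$ non-constant.* Here $\alpha_1=0$, and $f'\ne0$ on a set of positive measure. Hence $|\Delta_j|\ge cnh$ for at least $cm$ indices of the same parity. Fix $K>0$. For these indices, eventually $\sqrt n|\Delta_j|/2\ge K/z$, and so $\mathbb P(A_j)\ge(1+o(1))e^K\bar\Phi(z)$. These events are independent and $K$ is arbitrary. The limit is therefore zero.

For non-constant $f$, we have $\chi=1$ exactly when $\alpha_1=\alpha_2=0$. Also, $\alpha_2=0$ implies $\log m\asymp\log T$. The last assertion of the theorem follows by passing to subsequences. $\square$

### S.A.5 Proofs of Section 4

*Proof of Corollary 4.1.* (i) Every pair of adjacent blocks of total length at most $w$ lies in some window of length $w$. Hence $\{\mathrm{LR}_{\max}>\mathrm{cv}\}$ is a scan test with $g=1$, and it is sign and scale invariant. The statistic has no atoms under Gaussian errors, so $\Pi=\alpha$. Theorem 3.1 now applies.

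(ii) Lemma S.A.3(iv) and a union bound over at most $T^2$ pairs give $\mathrm{cv}\le5\log T$ for large $T$. On each of the two given blocks, the mean square of the martingale parts of the errors differs from the time average of $\sigma_t^2$ by $O_{\mathbb P}(n^{-1/2})$. This is because the difference is an average of martingale differences with bounded variances. The drift and the $d_k$ change the root mean square by at most $\sigma_+(a+d)$.

Both effects are $o_{\mathbb P}(\Delta)$. Thus $|U_{n,i}|\ge\Delta/2$ for this pair with probability tending to one. By (S.1),

$$n\log\cosh(\Delta/4)\ge n\Delta^2/33>5\log T.\qquad\square$$

*Proof of Corollary 4.2.* Condition separately on the $\mathscr F_0$-events $\{b=0\}$ and $\{b\ne0\}$. On the first, apply Theorem 3.1 with $p=1$.

On the second, set $d_k=0$ for $k\le\tau$ and consider the vectors

$$\big(d_k+h^{-1/2}\Delta_ke,\ h^{-1/2}b'\Delta_kX\big),\qquad k=1,\dots,T.$$

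They have the form (2.1) with $p=2$ and covariance $\operatorname{diag}(\sigma_{e,t}^2,\,b'\Sigma_{X,t}b)$. The inequalities in (2.2) pass to this matrix. By the Cauchy–Schwarz inequality, $|b'\mu_{X,t}|\le(b'\Sigma_{X,t}b)^{1/2}|\Sigma_{X,t}^{-1/2}\mu_{X,t}|$. Hence $H_0(\omega,\sqrt2a,d)$ holds, with $\mathcal S$ the set of positive diagonal matrices.

The given test is a scan test for these vectors, with window length $w+\tau$ and the same step. If the vectors are i.i.d. centered normal with diagonal covariance, then the errors (4.1) are i.i.d. centered normal. By scale invariance, the rejection probability is $\Pi$ for every covariance in $\mathcal S$. Theorem 3.1 completes the proof. $\square$
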